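\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\G}{\Gamma}
\newcommand{\OO}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\bfe}{\boldsymbol{e}}

\begin{document}

\title{Stokesian peristaltic pumps that outrun their wave:\\ attainable flow rates and their cost in power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the flow rates that a planar Stokesian peristaltic pump with inextensible walls can deliver at given wave speed, wavelength and volume. Long-wave theory confines them between zero and the value reached at complete occlusion. We prove that every real value occurs. Steep sinusoidal waves already drive the fluid arbitrarily faster than they travel, at a rate governed by a universal constant that we find by the Wiener--Hopf method. By the same mechanism, the speed of Taylor's swimming sheet grows linearly at large amplitude. We also bound the flow rate by the wall length, with the sharp constant for symmetric channels, and show that the least power loss grows like the fourth power of the flow rate. For symmetric channels pumping backwards, the coefficient in this law is exactly $3125/64$.
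\end{abstract}

\section{Introduction}

A peristaltic pump moves fluid by sending a wave along the walls of a channel. Let $c$ be the speed of the wave, $L$ its wavelength and $V$ the fluid volume per wavelength. If the channel is pinched shut, the fluid travels with the wave and the mean flow rate is $Q_*:=cV/L$. For an open channel of slowly varying width $w$ with no pressure head, the lubrication theory of Shapiro, Jaffrin and Weinberg \cite{SJW} gives $Q=Q_*-c\,\overline{w^{-2}}/\overline{w^{-3}}$, where the bar is the mean over a period. Hence $0\le Q<Q_*$ in that theory, and $Q_*$ appears to be the capacity of the pump.

Outside the long-wave and small-amplitude regimes, what is known is mostly computational. Pozrikidis \cite{Poz} computed peristaltic Stokes flows by boundary integrals. Walker and Shelley \cite{WS} minimized the power loss numerically over wall shapes with prescribed $Q$ and $V$. Bonnet, Liu and Veerapaneni \cite{BLV} derived boundary formulas for the shape derivatives of this problem in Stokes flow. They also pointed out that an inextensible wall of length $\ell$ per period slides along itself, in the frame of the wave, at speed $c\ell/L$ and not $c$. These are also the kinematics of Taylor's swimming sheet \cite{Taylor}. The speed of the sheet $y=a\sin k(x-ct)$ was computed up to $ak\approx15$ by Sauzade, Elfring and Lauga \cite{SEL}, and its most efficient waveform by Montenegro-Johnson and Lauga \cite{ML}. Longitudinal wall motion is known to be able to reverse the direction of transport \cite{Blake,WK}. We know of no earlier description of the attainable flow rates, no bound on them valid for arbitrary shapes, and no large-amplitude law for the sheet.

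The aim of this work is to decide for which pairs $(Q,V)$ the constraints in the optimization problem of \cite{BLV} can be met, and how much power is needed outside the classical range. The answer is that they can always be met (Theorem~\ref{th:all}). In particular, steep waves give $Q>Q_*$: the fluid overtakes the wave at the relative speed $\gamma c\ell/L$, where $\gamma\approx0.42$ does not depend on the profile (Theorem~\ref{th:steep}). Every symmetric channel obeys the speed limit $|Q/Q_*-1|\le\ell/L$ (Proposition~\ref{pr:speed}), and the least power loss is of order $Q^4$ for large $|Q|$ (Theorem~\ref{th:cost}).

Two tools are borrowed. The first is the subharmonic function $|\nabla\psi|^2-\psi\Delta\psi$ that Miranda \cite{Miranda} attached to a planar biharmonic function $\psi$. We use it in conformal coordinates, where it gives estimates independent of the wall shape. The second is the Wiener--Hopf treatment of Stokes flow over a comb, known for shear flow over teeth at rest \cite{Hocking,LMP}. Here the two faces of each tooth move in opposite directions.

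Section~\ref{sc:form} sets up the problem. Section~\ref{sc:bounds} proves the bounds on flow rate and power, and Section~\ref{sc:walls} analyzes finely corrugated walls. The main theorems are deduced in Section~\ref{sc:results}, and Section~\ref{sc:concl} lists what remains open. Three lemmas are proved in the appendix.

\section{Problem formulation}\label{sc:form}

\subsection{Channels and wall motion}

We work in the wave frame, with coordinates $(x,y)$. A \emph{wall} is a smooth simple curve that is $L$-periodic in the direction $\bfe_1$. A \emph{channel} $\OO$ is the region between two disjoint walls, $\G^-$ below and $\G^+$ above. Overhangs are allowed and no bounding box is imposed. The channel is \emph{symmetric} if its walls are mirror images in a horizontal line, called the axis. All fields are periodic and all integrals are taken over one period. We write $V=|\OO|$, $\ell^\pm=|\G^\pm|$ and $\ell=\max(\ell^+,\ell^-)$. Following \cite{BLV}, the wall $\G^\pm$ slides along itself, from $x=+\infty$ towards $x=-\infty$, at speed
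\begin{equation}\label{speed}
U^\pm=c\ell^\pm/L .
\end{equation}
We set $U=\max(U^+,U^-)$. The letters $C$ and $C_j$ denote constants that do not depend on the shape or on any parameter of the problem.

\subsection{Stream function formulation of the forward problem}

Write the velocity as $\boldsymbol u=(-\psi_y,\psi_x)$ and the vorticity as $\omega=\Delta\psi$, and let $\nu$ be the unit normal pointing into the fluid. The periodic Stokes problem becomes
\begin{equation}\label{forward}
\begin{gathered}
\Delta^2\psi=0\ \text{ in }\OO,\qquad \Pi[\psi]:=\int_{\G^-}\partial_\nu\Delta\psi\dd l=0,\\
\psi=0,\ \ \partial_\nu\psi=U^-\ \text{ on }\G^-,\qquad \psi=q,\ \ \partial_\nu\psi=-U^+\ \text{ on }\G^+ .
\end{gathered}
\end{equation}
The unknown constant $q$ is the leftward flux, and $\Pi[\psi]=0$ says that the pressure is periodic. The flow rate and the power loss, at viscosity $\mu$, are
\begin{equation}\label{QJ}
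Q=\frac1L\int_\OO(u_1+c)=Q_*-q,\qquad
J=\mu\int_\OO\big(2|\nabla^2\psi|^2-\omega^2\big)=\mu\int_\OO\omega^2 .
\end{equation}
For the last equality, note that the two integrands differ by $4\det\nabla^2\psi$. The integral of this Jacobian is a combination of the total turning angles of the walls, which vanish for simple periodic curves.

We use three standard facts. Problem~\eqref{forward} has a unique solution, which is smooth up to the walls. This solution minimizes the first expression for $J$ in~\eqref{QJ} among all functions that satisfy the wall conditions for some value of $q$. Finally, $Q$ is continuous under smooth deformations of the walls.

\subsection{The optimization problem}

Let $\Jcal(Q,V)$ be the infimum of $J$ over all channels with flow rate $Q$ and volume $V$, and let $\Jcal_{\rm s}(Q,V)$ be the infimum over symmetric ones. The infimum of the empty set is $+\infty$. Our results are expressed in terms of
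\begin{equation}
\rho:=\Big|\frac{Q}{Q_*}-1\Big|=\frac{|q|}{Q_*},\qquad J_*:=\frac{3125}{64}\,\frac{\mu c^2L^2}{V}.
\end{equation}

\subsection{The problem for a single wall}

Suppose that fluid fills the region above one wall $\G$, which slides at unit speed. By the Lax--Milgram theorem there is a unique periodic $\psi$ with
\begin{equation}\label{single}
\Delta^2\psi=0,\qquad \nabla^2\psi\in L^2,\qquad \psi=0,\ \ \partial_\nu\psi=1\ \text{ on }\G .
\end{equation}
We call $\G$ \emph{normalized} if it has period $2$ and its highest point lies on $y=0$. Separation of variables then gives
\begin{equation}\label{far}
\psi=\lambda y+b+r\quad(y>0),\qquad r=\sum_{n\ne0}(a_n+b_ny)e^{-|n|\pi y}e^{in\pi x}.
\end{equation}
The \emph{entrainment factor} $\lambda=\lambda(\G)$ is invariant under translations and dilations of $\G$, and equals $1$ for a flat wall. With the wall speed~\eqref{speed}, the distant fluid moves in the laboratory frame with velocity $W\bfe_1$, where
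\begin{equation}\label{W}
W=c-\lambda\,c\ell/L .
\end{equation}
For a sinusoid the same value is obtained on both sides, and $W$ is the swimming speed of Taylor's sheet. The fluid overtakes the wave exactly when $\lambda<0$.

\section{Bounds on flow rate and power loss}\label{sc:bounds}

\subsection{Miranda's function in conformal coordinates}

Let $f$ map the strip $\{\zeta=\xi+i\eta:\ 0<\eta<m\}$ conformally onto the channel, with $f(\zeta+L)=f(\zeta)+L$. It is smooth up to the boundary, where $f'\ne0$. For a single wall, $m=\infty$ and $f(\zeta)-\zeta$ converges exponentially to a constant as $\eta\to\infty$. Fields are regarded as functions of $\zeta$ through $f$, and $\av{\cdot}$ is the mean over $\xi$ at fixed $\eta$. The operators $\nabla,\Delta$ act in $(x,y)$, and $\nabla_\zeta,\Delta_\zeta$ act in $(\xi,\eta)$.

Since $\av{f'}=1$ and $|f'|^2$ is subharmonic, the function $\Acal(\eta):=\av{|f'|^2}$ satisfies, in a channel,
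\begin{equation}\label{area}
\Acal\ge1,\qquad \Acal\text{ is convex},\qquad m\le\int_0^m\Acal\dd\eta=V/L .
\end{equation}

For a biharmonic function $\phi$, set $P[\phi]=|\nabla\phi|^2-\phi\Delta\phi$ and $v=\phi/|f'|$. Then
\begin{equation}\label{miranda}
\text{(a) }\ \Delta P[\phi]=2|\nabla^2\phi|^2-(\Delta\phi)^2\ge0,\qquad
\text{(b) }\ P[\phi]=|\nabla_\zeta v|^2-v\Delta_\zeta v .
\end{equation}
Identity (a) is Miranda's \cite{Miranda} and follows by differentiation. To obtain (b), substitute $\phi=e^\sigma v$, with $\sigma=\log|f'|$ harmonic, in $P[\phi]=e^{-2\sigma}(|\nabla_\zeta\phi|^2-\phi\Delta_\zeta\phi)$. Geometrically, $-P[\phi]$ is the curvature of the metric $\phi^{-2}(\mathrm dx^2+\mathrm dy^2)$, and the next proof is a comparison of Ahlfors--Schwarz type.

\begin{lemma}\label{lm:apriori}
Let $\phi$ be either the solution of~\eqref{single}, with $U=1$, or a smooth periodic biharmonic function in a channel with $\phi=0$ and $|\partial_\nu\phi|\le U$ on both walls. If $d$ is the distance to the boundary, then
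\[
|\nabla^j\phi|\le C_jU d^{1-j}\qquad(j=0,1,2,\dots).
\]
For a normalized wall we have moreover $|\lambda|\le1$, $|b|\le C$, and $|\nabla^jr|\le C_je^{-y}$ for $y\ge2$.
\end{lemma}

\begin{proof}
The function $P[\phi]$ is bounded, subharmonic and at most $U^2$ on the boundary, so $P[\phi]\le U^2$. For a single wall $P[\phi]\to\lambda^2$ at infinity, whence $|\lambda|\le1$.

Fix $\delta>0$ and suppose that $K:=\sup|v|/(\eta+\delta)>U$. The quotient vanishes on the walls and, for a single wall, tends to $|\lambda|\le U$ at infinity. The supremum is therefore attained at an interior point, where we may assume $v>0$. At that point $|\nabla_\zeta v|=K$ and $\Delta_\zeta v\le0$. By~(\ref{miranda}b) we get $P[\phi]\ge K^2$, a contradiction.

Letting $\delta\to0$, and arguing in the same way from the other wall, gives $|\phi|\le U\min(\eta,m-\eta)|f'|$. By Koebe's one-quarter theorem this is at most $4Ud$. Interior estimates on discs of radius $d/2$ bound the derivatives. For a normalized wall, $\phi$ and $\phi_y$ are thus bounded by $C$ on $y=1$. So are their Fourier coefficients, and the bounds on $b$ and $r$ follow from~\eqref{far}.
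\end{proof}

\subsection{A speed limit}

By~\eqref{W} and Lemma~\ref{lm:apriori}, every single wall satisfies $|W-c|\le c\ell/L$. In a channel $\psi$ does not vanish on both walls, so $P[\psi]$ is not controlled pointwise on the boundary. In the symmetric case its mean still is.

\begin{prop}\label{pr:speed}
Every symmetric channel satisfies $|q|\le Um\le UV/L$. Consequently
\[
1-\frac{\ell}{L}\le\frac{Q}{Q_*}\le1+\frac{\ell}{L}.
\]
In addition, $N(\eta):=\av{\psi^2|f'|^{-2}}^{1/2}\le U\eta$ for $0\le\eta\le m/2$.
\end{prop}

\begin{proof}
The reflection of the channel corresponds to $\eta\mapsto m-\eta$. Under it $|f'|$ is even, while $\psi-q/2$ and $\omega$ are odd. On the midline $\eta=m/2$ we therefore have
\begin{equation}\label{mid}
\psi=q/2,\qquad\omega=0,\qquad f'>0,\qquad\partial_\eta|f'|=0 .
\end{equation}
As $\omega$ is harmonic, $\av\omega$ is affine in $\eta$, with slope $\Pi[\psi]/L=0$. By~\eqref{mid} it vanishes identically. Hence $P=P[\psi]$ has mean $U^2$ at $\eta=0$ and mean $U^2-q\av\omega=U^2$ at $\eta=m$. Since $\av P$ is convex by~(\ref{miranda}a), we get $\av P\le U^2$ for all $\eta$.

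Let $v=\psi/|f'|$, so that $N^2=\av{v^2}$. Integration by parts in $\xi$ gives $\frac12(N^2)''=\av{|\nabla_\zeta v|^2+v\Delta_\zeta v}$. Wherever $N>0$ we have $N'^2\le\av{v_\eta^2}$, and~(\ref{miranda}b) yields
\[
U^2\ge\av P=2\av{|\nabla_\zeta v|^2}-\tfrac12(N^2)''\ge N'^2-NN'' .
\]
Suppose that $N>0$ and $N'>U$ at some $\eta<m/2$. This inequality makes $N'$ increasing from there on, so $N'(m/2)>U$. But on the midline,~\eqref{mid} gives $v_\eta^2=|\nabla\psi|^2=P$, and so $N'(m/2)^2\le\av P\le U^2$. This is a contradiction.

Thus $N'\le U$ wherever $N>0$ in $(0,m/2)$, and $N(\eta)\le U\eta$ because $N(0)=0$. On the midline, Jensen's inequality gives $\av{f'^{-2}}\ge\av{f'}^{-2}=1$. Therefore $|q|/2\le N(m/2)\le Um/2$.
\end{proof}

Without symmetry we obtain a similar estimate with an unspecified constant. Its proof is in Section~\ref{ap:general}.

\begin{lemma}\label{lm:general}
There is a universal constant $K_0$ such that every channel satisfies $|q|\le K_0U\sqrt{mV/L}$. In particular $\rho\le K_0\,\ell/L$.
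\end{lemma}

\subsection{Lower bounds on the power loss}

A large flow rate thus requires a long wall. Such a wall carries the circulation $U\ell=c\ell^2/L$, which must be balanced by vorticity in the fluid. This is the origin of the fourth power.

\begin{prop}\label{pr:power}
(a) Every symmetric channel with $\rho>1$ satisfies $J\ge J_*(\rho^{2/3}-1)^6$.

(b) Every channel with $\rho\ge2K_0^2$ satisfies $J\ge\mu c^2L^2\rho^4/(4K_0^4V)$.
\end{prop}

\begin{proof}
Take units with $c=L=\mu=1$, and assume after a reflection that $\ell=\ell^-$. Then $U=\ell$ and $\rho=|q|/V$. Put $\theta=m/V\in(0,1]$ and $\OO_t=f(\{0<\eta<t\})$. We have $\av\psi''=\av{\omega|f'|^2}$, $\av\psi(0)=0$ and $\av\psi'(0)=\ell^2$. Taylor's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{circ}
\ell^2-\frac{\av\psi(t)}{t}=-\int_{\OO_t}\Big(1-\frac\eta t\Big)\omega
\le|\OO_t|^{1/2}\Big(\int_{\OO_t}\omega^2\Big)^{1/2}.
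\end{equation}

(a) Let $\delta=\rho^{-2/3}$ and $t=\delta m/2$. By symmetry and~\eqref{area}, $\Acal$ is nonincreasing on $(0,m/2)$, and
\[
\int_{\OO_t}\omega^2\le\frac J2,\qquad |\OO_t|\le\frac V2\big(1-(1-\delta)\theta\big),\qquad \Acal(t)\le\frac{V}{2t}=\frac1{\delta\theta}.
\]
Proposition~\ref{pr:speed} gives $\ell\ge\rho/\theta$ and $|\av\psi(t)|\le N(t)\Acal(t)^{1/2}\le\ell t\rho^{1/3}/\theta$. The left side of~\eqref{circ} is therefore at least $\ell(\ell-\rho^{1/3}/\theta)\ge\rho^2(1-\delta)/\theta^2$. With $z=(1-\delta)\theta\in(0,1)$ we obtain
\[
\frac{JV}{4}\ge\frac{\rho^4(1-\delta)^6}{z^4(1-z)}\ge\frac{3125}{256}\,(\rho^{2/3}-1)^6,
\]
because $z^4(1-z)$ is largest at $z=4/5$.

(b) Take $t=m$. Lemma~\ref{lm:general} reads $\rho\le K_0\ell\sqrt\theta$, so~\eqref{circ} gives
\[
\sqrt{JV}\ge\ell^2-\frac\rho\theta\ge\frac1\theta\Big(\frac{\rho^2}{K_0^2}-\rho\Big)\ge\frac{\rho^2}{2K_0^2}. \qedhere
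\]
\end{proof}

\section{Finely corrugated walls}\label{sc:walls}

\subsection{Reduction to a single wall}

When the gap between the walls is large compared with their period, the flux is determined by $\lambda$. We need this uniformly in the wall shape. The proof is in Section~\ref{ap:wide}.

\begin{lemma}\label{lm:wide}
Consider the symmetric channel with a normalized lower wall $\G$, axis $y=H\ge3$ and unit wall speed. Its flux satisfies $|q-2\lambda(\G)H|\le C$.
\end{lemma}

\subsection{Entrainment by a comb}

Let $\Ccal=(1+2\mathbb Z)\times(-\infty,0]$. We say that normalized walls $\G_j$ \emph{converge to the comb} $\Ccal$ if the following two conditions hold.
\begin{enumerate}
\item[(i)] Each compact subset of $\mathbb R^2\setminus\Ccal$ lies above $\G_j$ for large $j$.
\item[(ii)] For each compact interval $I\subset(-\infty,0)$ and large $j$, the fluid at heights $y\in I$ occupies, modulo the period, a set $X_j^-(y)<x<X_j^+(y)$, where $X_j^\pm\to\pm1$ in $C^\infty(I)$.
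\end{enumerate}
The wall material travels leftwards, so it climbs the right face of each tooth and descends the left face. Between two teeth, fluid rises on the left and sinks on the right. It must then cross the opening from left to right, against the overall motion of the wall. This suggests a negative entrainment factor.

To state the exact value, define
\begin{equation}\label{M}
M(s)=\frac{s\,(s+\sin s\cos s)}{2\sin^2s},\qquad
M_+(s)=\exp\Big(\frac s\pi\int_0^\infty\frac{\log M(ik)}{s^2+k^2}\dd k\Big)\quad(\Ree s>0).
\end{equation}
Here $M(ik)=\frac12(k\coth k+k^2/\sinh^2k)$ is smooth, even, positive and comparable to $1+|k|$, and $M(0)=1$. Since $\log|M_+|$ is the Poisson integral of $\frac12\log M(ik)$, the modulus $|M_+(s)|$ is comparable to $|1+s|^{1/2}$. We may therefore set
\begin{equation}\label{gamma}
\gamma:=\sum_{n=1}^\infty\frac1{n\pi M_+(n\pi)}-\frac1\pi\int_0^\infty\frac{\log M(ik)}{k^2}\dd k .
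\end{equation}
The following lemma is proved in Section~\ref{ap:comb}.

\begin{lemma}\label{lm:comb}
If $\G_j$ converges to the comb, then $\lambda(\G_j)\to-\gamma$.
\end{lemma}

Numerical evaluation of~\eqref{gamma} gives $\gamma\approx0.42$. The proofs use only the next bound.

\begin{lemma}\label{lm:positive}
We have $\gamma>1/5$.
\end{lemma}

\begin{proof}
Put $t=k/\sinh k\le1$. Lazarevi\'c's inequality \cite{Mit} states that $t^3\cosh k\le1$. Hence
\[
M(ik)^2=\tfrac14\big(k^2+t^2+2t^3\cosh k+t^4\big)\le|1+ik/2|^2 .
\]
Taking Poisson integrals, $M_+(s)\le(1+s/2)^{1/2}$ for $s>0$. The term subtracted in~\eqref{gamma} equals $\lim_{s\downarrow0}s^{-1}\log M_+(s)$, and so is at most $1/4$. The series is at least
\[
\int_1^\infty\frac{\mathrm dn}{n\pi\sqrt{1+n\pi/2}}=\frac1\pi\log\frac{\sqrt{1+\pi/2}+1}{\sqrt{1+\pi/2}-1}>0.46 . \qedhere
\]
\end{proof}

\subsection{Slotted walls}

For $0<\eps<1$ and $D>\eps$, consider the boundary of
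\[
\{y>0\}\cup\bigcup_{n\in\mathbb Z}\{|x-2n|<\eps,\ y>-D\}.
\]
Round off each corner smoothly within distance $\eps(1-\eps)/4$, without overhangs and in a way independent of $D$. The resulting normalized wall $\G_{\eps,D}$ has length $2+2D+O(\eps)$. It satisfies
\begin{equation}\label{slots}
\text{(a) }\ |\lambda(\G_{\eps,D})-1|\le C\eps,\qquad
\text{(b) }\ \lambda(\G_{\eps,D})\to-\gamma\ \text{ as }(\eps,D)\to(1,\infty).
\end{equation}
Indeed $\lambda=\frac12\int_{-1}^1\psi_y(x,0)\dd x$ by~\eqref{far}. The integrand equals $1$ outside an interval of length $3\eps$, and is bounded by Lemma~\ref{lm:apriori}. This gives (a), and (b) is a case of Lemma~\ref{lm:comb}.

\begin{remark}
Fix $D$, let $H\to\infty$ in Lemma~\ref{lm:wide}, and then let $\eps\to0$. By~(\ref{slots}a), the ratio of $q$ to $UV/L$ tends to $1$, while $\ell/L\to1+D$. The lower bound on $Q/Q_*$ in Proposition~\ref{pr:speed} is thus sharp at every value of $\ell/L$.
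\end{remark}

\section{Results}\label{sc:results}

We begin with steep waves of fixed profile. Let $g$ be smooth and $2$-periodic, with maximum $0$ attained only at the odd integers, and with $g''(1)<0$. Dilate the curve $y=Ag(x)$ by the factor $L/(2n)$, so that it has $n$ crests per period $L$. Take it as the lower wall of a symmetric channel, and let $G\ge3L/n$ be the distance between opposite crests.

\begin{theorem}\label{th:steep}
As $A\to\infty$, uniformly in $n$ and $G$,
\begin{equation}\label{law}
Q=Q_*+\frac{c\ell}{L}\Big[\big(\gamma+o(1)\big)G+O\Big(\frac Ln\Big)\Big].
\end{equation}
In particular, for fixed $0<a<h$, the channels $|y|<h+a\cos(2\pi nx/L)$ all have volume $2hL$, and their flow rates satisfy
\begin{equation}\label{sine}
Q\sim 8\gamma\,\frac{c\,a(h-a)}{L}\,n\qquad(n\to\infty).
\end{equation}
The swimming speed of Taylor's inextensible sheet $y=a\sin k(x-ct)$ satisfies
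\[
W\sim\frac{2\gamma}{\pi}\,c\,ak\qquad(ak\to\infty).
\]
\end{theorem}

\begin{proof}
The walls $y=Ag(x)$ converge to the comb. Condition (i) is clear. By the Morse lemma, the two branches near $x=1$ are $x=1+\varphi(\pm\sqrt{-y/A})$, where $\varphi$ is smooth and $\varphi(0)=0$. This gives (ii). Hence $\lambda\to-\gamma$ by Lemma~\ref{lm:comb}.

After rescaling, Lemma~\ref{lm:wide} reads $q=U(\lambda G+O(L/n))$, which is~\eqref{law}. For~\eqref{sine}, use $A=2an/L$, $G=2(h-a)$ and $\ell\sim4an$. For the sheet, use~\eqref{W} and $\ell/L\sim2ak/\pi$. These are true equivalences because $\gamma>0$ by Lemma~\ref{lm:positive}.
\end{proof}

We can now describe the feasible set of the optimization problem. Walls of the form used in the computations of \cite{BLV} suffice, provided the number of modes is not fixed.

\begin{theorem}\label{th:all}
For every $V_0>0$ and every $Q_0\in\mathbb R$ there is a positive trigonometric polynomial $Y$ such that the channel $|y|<Y(x)$ has volume $V_0$ and flow rate $Q_0$. If $Q_0\ge0$, one can take $Y=h+a\cos(2\pi nx/L)$.
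\end{theorem}

\begin{proof}
Put $h=V_0/(2L)$. If $Y>0$ has mean $h$, the channels $|y|<(1-t)h+tY(x)$, $0\le t\le1$, all have volume $V_0$, and $Q=0$ at $t=0$. By continuity they realize every flow rate between $0$ and that of $Y$. The case $Q_0\ge0$ now follows from~\eqref{sine}.

Let $Q_0<0$. Fix $\eps$ so small that $\lambda(\G_{\eps,D})\ge1/2$ for all $D$. For the symmetric channel of Lemma~\ref{lm:wide} built on this wall, with the speed~\eqref{speed}, we have $Q/Q_*\to1-\lambda\ell/L$ as $H\to\infty$. Taking $D$ and then $H$ large makes $Q/Q_*$ as negative as we wish. This ratio is invariant under dilation. For large $n$ we can dilate by $L/(2n)$ and choose $H$ so that the volume over a period $L$ is $V_0$, and then $H\to\infty$ with $n$. We obtain a symmetric channel of volume $V_0$ with $Q<Q_0$.

Parametrize its upper wall by $(x(t),y(t))$, with $x'\ge0$ and $x(t+L)=x(t)+L$. Replacing $x(t)$ by $(1-\delta)x(t)+\delta t$ turns the wall into a smooth graph. Truncate the Fourier series of this graph and reset its mean to $h$. For small $\delta$ and a long enough truncation we still have $Q<Q_0$, and the first paragraph applies.
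\end{proof}

\begin{remark}
Theorem~\ref{th:all} depends on the factor $\ell/L$ in~\eqref{speed}, which is the correction made in \cite[Remark~1]{BLV} to the wall condition of \cite{WS}. The proof of $|q|\le UV/L$ in Proposition~\ref{pr:speed} holds for any wall speed. With $U=c$ it shows that $0\le Q\le2Q_*$ for every symmetric channel in Stokes flow. The two wall conditions therefore lead to different feasible sets.
\end{remark}

It remains to find the cost of these flow rates.

\begin{theorem}\label{th:cost}
Fix $c$, $L$, $\mu$ and $V$. Then
\[
\lim_{Q\to-\infty}\frac{\Jcal_{\rm s}(Q,V)}{J_*\rho^4}=1,\qquad
1\le\liminf_{Q\to+\infty}\frac{\Jcal_{\rm s}(Q,V)}{J_*\rho^4}\le\limsup_{Q\to+\infty}\frac{\Jcal_{\rm s}(Q,V)}{J_*\rho^4}\le\gamma^{-4}.
\]
Moreover $C^{-1}J_*\rho^4\le\Jcal(Q,V)\le\Jcal_{\rm s}(Q,V)$ for $\rho\ge C$. Thus, as $|Q|\to\infty$, the least power loss over all channels lies between two universal multiples of $\mu L^6Q^4/(c^2V^5)$.
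\end{theorem}

\begin{proof}
The lower bounds are given by Proposition~\ref{pr:power}. For the upper bounds take $c=L=\mu=1$. Put $\lambda_*=1$ if $Q\to-\infty$ and $\lambda_*=-\gamma$ if $Q\to+\infty$. Fix $0<\beta\le1/10$. By~\eqref{slots} there is an $\eps$ such that $|\lambda(\G_{\eps,D})/\lambda_*-1|\le\beta$ for all large $D$. In this proof, error terms may depend on $\eps$ and $V$.

Each slot has area $2\eps D+e$, where $e$ does not depend on $D$. For $|\alpha-1/5|\le\beta$ and large $n$, set
\[
D=\alpha nV/\eps,\qquad H=(1-\alpha)nV-e/2 .
\]
Dilate by $1/(2n)$ the symmetric channel with lower wall $\G_{\eps,D}$ and axis $y=H$. The result has volume $V$ per unit length, of which the slots take a fraction close to $\alpha$. Also $U=\ell=D+O(1)$. By Lemma~\ref{lm:wide},
\begin{equation}\label{qslot}
\frac qV=\lambda(\G_{\eps,D})(1-\alpha)D+O(1)=\lambda(\G_{\eps,D})\,\alpha(1-\alpha)\frac{nV}{\eps}+O(1).
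\end{equation}

We estimate $J$ with a trial stream function in the undilated lower half of the channel. It equals $U(\eps^2-x^2)/(2\eps)$ in the slot for $-D+1<y<-1$, and $0$ for $y>1$. Near the mouth and the bottom of the slot it is $U$ times a smooth function that satisfies the wall conditions and is independent of $D$ up to translation. It is extended oddly across the axis. At fixed wall speed, dissipation is invariant under dilation, and there are $2n$ slots. The minimum property of $\psi$ therefore gives
\[
J\le2nU^2\Big(\frac{2D}{\eps}+O(1)\Big)=\frac{4D^4}{\alpha V}\big(1+o(1)\big).
\]
Combining this with~\eqref{qslot}, we have uniformly in $\alpha$
\begin{equation}\label{Jslot}
J\le\frac{4+o(1)}{(1-\beta)^4\lambda_*^4\,\alpha(1-\alpha)^4}\,\frac{\rho^4}{V}.
\end{equation}

Finally we match the flow rate exactly. Given a large target value of $\rho$, let $n$ be the integer part of $25\eps\rho/(4|\lambda_*|V)$. At $\alpha=1/5\pm\beta$ we have $\frac{25}{4}\alpha(1-\alpha)=1\pm\frac{15}4\beta-\frac{25}4\beta^2$. By~\eqref{qslot}, $|q|/V$ is above the target at the upper endpoint and below it at the lower one, and $q$ has the sign of $\lambda_*$. Some intermediate $\alpha$ thus gives the prescribed $Q$. Let $|Q|\to\infty$ and then $\beta\to0$ in~\eqref{Jslot}. Since $4/(\alpha(1-\alpha)^4)=3125/64$ at $\alpha=1/5$, the upper bounds follow.
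\end{proof}

\section{Conclusions}\label{sc:concl}

For inextensible walls, the occlusion value $cV/L$ does not limit the flow rate of a Stokesian peristaltic pump. The flow rate is limited by the length of the walls, and large values in either direction cost a power of order $Q^4$. Among symmetric channels, an asymptotically optimal backward pump stores its excess wall in narrow slots that hold one fifth of the fluid.

Several points are not settled here. For forward pumping we have located the coefficient of the quartic law only within the factor $\gamma^{-4}$, and we do not know whether $-\gamma$ is the least possible entrainment factor. We have not shown that the sharp constants of Propositions~\ref{pr:speed} and~\ref{pr:power}(a) persist without symmetry. Lemma~\ref{lm:comb} rests on compactness, so it does not give the steepness at which a sinusoid is first overtaken by the fluid. A boundary integral solver such as that of \cite{BLV} could be used to estimate this threshold.

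\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lm:general}}\label{ap:general}

Write $\psi=\psi_0+q\hat\psi$. Here $\hat\psi$ is periodic and biharmonic, with $\hat\psi=0$ on $\G^-$, $\hat\psi=1$ on $\G^+$ and $\nabla\hat\psi=0$ on both walls. Up to a factor, it is the stream function of the adjoint flow of \cite{BLV}. Green's formula gives
\[
-\Pi[\hat\psi]=\int_\OO(\Delta\hat\psi)^2=\int_\OO|\nabla^2\hat\psi|^2=:R,\qquad\text{so that}\qquad q=\Pi[\psi_0]/R .
\]
We estimate both terms by means of the local width $w(\xi)=m|f'(\xi+im/2)|$.

The function $\psi_0$ satisfies the hypotheses of Lemma~\ref{lm:apriori}. Since $\Delta\psi_0$ is harmonic, the flux $\Pi[\psi_0]$ can be evaluated on the image of the midline. There $d\ge w/8$ by Koebe's theorem, and $\mathrm dl=w\dd\xi/m$. Therefore
\begin{equation}\label{drop}
|\Pi[\psi_0]|\le CU\,\frac Lm\,\av{w^{-1}} .
\end{equation}

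Let $\delta(\eta)=\min(\eta,m-\eta)$, $S(\xi)=\sup_\eta\delta(\eta)|f'(\xi+i\eta)|$ and $\boldsymbol p=(\nabla\hat\psi)\circ f$. The field $\boldsymbol p$ vanishes at $\eta=0$ and $\eta=m$. For each $\xi$, the Cauchy--Schwarz and Hardy inequalities give
\[
1\le\Big(\int_0^m|\boldsymbol p|\,|f'|\dd\eta\Big)^2\le mS^2\int_0^m\frac{|\boldsymbol p|^2}{\delta^2}\dd\eta\le4mS^2\int_0^m|\partial_\eta\boldsymbol p|^2\dd\eta .
\]
By conformal invariance of the Dirichlet integral,
\begin{equation}\label{resist}
R\ge\frac{L}{4m}\av{S^{-2}} .
\end{equation}

To compare $S$ with $w$ we use two classical facts about the unit disc. A univalent function $g$ with $g(0)=0$ has Hardy norm $\|g\|_{H^{1/4}}\le C|g'(0)|$, by Prawitz's inequality and the growth theorem \cite[Chap.~2]{Duren}. Its nontangential maximal function $g^*$, of any fixed aperture, satisfies $\|g^*\|_{L^{1/4}}\le C\|g\|_{H^{1/4}}$ \cite[Chap.~II]{Garnett}.

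Fix $\xi_0$ and apply these facts to $g=f\circ\varphi-f(\varphi(0))$, where
\[
\varphi(z)=\xi_0+\frac{im}2+\frac m\pi\log\frac{1+z}{1-z},\qquad |g'(0)|=\frac2\pi w(\xi_0).
\]
At $\zeta=\varphi(z)$, the Schwarz lemma and Cauchy's estimate give
\[
\delta|f'|\le2(1-|z|)|g'(z)|\le4\max\big\{|g(z')|:\ |z'-z|\le(1-|z|)/2\big\}.
\]
On the rectangle $|\xi-\xi_0|\le m$, $0\le\eta\le m$, the map $m\varphi^{-1}$ is bi-Lipschitz with a universal constant. Hence, for a universal aperture, $S(\xi)\le4g^*(\varphi^{-1}(\xi))+4g^*(\varphi^{-1}(\xi+im))$ there. It follows that the mean of $S^{1/4}$ over $|\xi-\xi_0|\le m$ is at most $Cw(\xi_0)^{1/4}$. By Jensen's inequality, the mean of $S^{-2}$ over the same interval is at least $C^{-1}w(\xi_0)^{-2}$. Averaging over $\xi_0$ gives $\av{S^{-2}}\ge C^{-1}\av{w^{-2}}$.

Combining this with~\eqref{drop} and~\eqref{resist}, and using the Cauchy--Schwarz inequality twice,
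\[
|q|\le CU\frac{\av{w^{-1}}}{\av{w^{-2}}}\le CU\av{w^{-2}}^{-1/2}\le CU\av{w^2}^{1/2}=CUm\,\Acal(m/2)^{1/2}.
\]
Since $\Acal$ is convex, $m\Acal(m/2)\le V/L$. This proves the first assertion, and the second follows from $m\le V/L$. \qed

\subsection{Proof of Lemma~\ref{lm:wide}}\label{ap:wide}

Let $\psi_H$ be the stream function of the channel and $\psi$ the solution of~\eqref{single}. Fix a smooth cutoff $\chi$, supported in $(-1,1)$ and equal to $1$ near $0$. In the lower half of the channel put
\[
\phi=\psi_H-\psi+\chi(y-H)\,r .
\]
Then $\phi$ and $\nabla\phi$ vanish on $\G$, and $\phi=\psi_H-\lambda y-b$ near the axis. On the axis, $\phi$ equals the constant $q/2-\lambda H-b$, while $\Delta\phi=0$ and $\int\partial_y\Delta\phi\dd x=\Pi[\psi_H]=0$. All boundary terms therefore vanish in the integrations by parts that give
\[
\int|\nabla^2\phi|^2=\int(\Delta\phi)^2=\int\phi\,\Delta^2\phi .
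\]
The function $\Delta^2\phi$ is supported in $H-1\le y\le H$, and is bounded by $Ce^{-H}$ by Lemma~\ref{lm:apriori}.

Extend $\phi$ by zero below $\G$. Every horizontal line of negative height meets the open region below $\G$. Poincar\'e's inequality along these lines bounds the $H^1$ norm of $\phi$ on $\{-1<y<0\}$ by $C\|\nabla^2\phi\|_{L^2}$. Integrating twice in $y$, we find
\[
\|\phi(\cdot,y)\|_{L^2(-1,1)}\le CH^{3/2}\|\nabla^2\phi\|_{L^2}\qquad(0\le y\le H).
\]
The last two displays give $\|\nabla^2\phi\|_{L^2}\le CH^{3/2}e^{-H}$, and then $|q/2-\lambda H-b|\le CH^3e^{-H}$. The lemma follows because $|b|\le C$. \qed

\subsection{Proof of Lemma~\ref{lm:comb}}\label{ap:comb}

\paragraph{Passage to the limit.}
Let $\psi_j$ solve~\eqref{single} for $\G_j$. By Lemma~\ref{lm:apriori} and (i), every subsequence has a further subsequence that converges, with all derivatives, locally in $\mathbb R^2\setminus\Ccal$. The limit $\psi$ is periodic and biharmonic. It satisfies~\eqref{far} and the bounds of Lemma~\ref{lm:apriori}, with $d$ the distance to $\Ccal$. Its coefficient $\lambda$ is the limit of $\lambda(\G_j)=\frac12\int_{-1}^1\partial_y\psi_j(x,1)\dd x$. It is therefore enough to show that $\lambda=-\gamma$.

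By (ii) and the local boundary Schauder estimates for the biharmonic Dirichlet problem \cite{ADN}, all derivatives of $\psi_j$ are bounded up to the wall, uniformly in $j$, on each compact range of negative heights. Thus $\psi$ is smooth up to each face of the teeth, away from the tips, with $\psi=0$ and $\partial_\nu\psi=1$ there.

Replacing $\psi$ by its even part in $x$ preserves these properties and the value of $\lambda$. Then $\psi$ is even about $x=0$ and about $x=1$. As $x\uparrow1$,
\begin{equation}\label{mixed}
\psi_y\to0,\quad\psi_x\to-1\quad(y<0),\qquad\qquad\psi_x\to0,\quad\omega_x\to0\quad(y>0).
\end{equation}

\paragraph{Laplace transform.}
For $|x|<1$ and $-1<\Ree s<0$, the following integrals converge absolutely:
\[
\Psi(x,s):=\int_{\mathbb R}\psi_{yy}e^{-sy}\dd y=s\int_{\mathbb R}(\psi_y-\lambda)e^{-sy}\dd y,\qquad
\Psi_x=s^2\int_{\mathbb R}\psi_xe^{-sy}\dd y .
\]
The function $\Psi$ is even in $x$ and solves $(\partial_x^2+s^2)^2\Psi=0$. Hence $\Psi=B_0(s)\cos sx+B(s)\,x\sin sx$. Since $\nabla\psi$ is bounded, dominated convergence and~\eqref{mixed} give $\Psi_x(1,s)=s$ and
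\[
\Psi(1,s)=\Phi(s):=\lambda+s\int_0^\infty\big(\psi_y(1,y)-\lambda\big)e^{-sy}\dd y .
\]
The function $\Phi$ is holomorphic in $\Ree s>-1$, with $\Phi(0)=\lambda$. It is $O(1+|s|)$ in $\Ree s\ge-1/2$ and bounded on the ray $\arg s=\pi/4$. Eliminating $B_0$ between the two boundary relations yields $B\,(s+\sin s\cos s)=s\sin s\,(\Phi+\cot s)$. With $M$ as in~\eqref{M}, this is
\begin{equation}\label{WH}
T(s):=-2B(s)\sin s=-\frac{s^2\,(\Phi(s)+\cot s)}{M(s)}\qquad(-1<\Ree s<0).
\end{equation}
The division is legitimate. For $2s=\alpha+i\beta$, the real part of $2s+\sin2s$ is $\alpha+\sin\alpha\cosh\beta$, which is nonzero for $0<|\alpha|\le2$. For $\alpha=0$ the imaginary part is $\beta+\sinh\beta$. So $M$ is holomorphic and has no zeros in $|\Ree s|\le1$, where $|M|$ is comparable to $1+|s|$.

\paragraph{Continuation of $T$.}
The transform of $\omega(x,\cdot)$ is $s^{-2}(\partial_x^2+s^2)\Psi=2s^{-1}B\cos sx$. With the harmonic function $Z=e^{-sy}\cos s(x-1)$, we obtain
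\[
T(s)=\int_{\{x=0\}}(Z\omega_x-\omega Z_x)\dd y .
\]
This is the flux of the divergence-free field $Z\nabla\omega-\omega\nabla Z$. For $0<\delta<1$, move the line of integration to the path made of the half-line $\{x=1-\delta,\ y\le\delta\}$, the segment from $(1-\delta,\delta)$ to $(1,\delta)$, and the half-line $\{x=1,\ y\ge\delta\}$. The field decays exponentially at both ends of the region swept out. The last half-line contributes nothing, because $\omega_x=Z_x=0$ on it.

The integral over the first two pieces is holomorphic in $\Ree s<0$. It continues $T$ to this half-plane, and the continuation does not depend on $\delta$. On these pieces $|\omega|\le C\delta^{-1}$ and $|\nabla\omega|\le C\delta^{-2}$. Choosing $\delta=(1+|s|)^{-1}$ gives $|T(s)|\le C(1+|s|)^2$ for $\Ree s\le-1/2$.

\paragraph{Factorization.}
As $\log M(ik)$ is smooth, $M_+$ extends continuously to the imaginary axis. There $M_+(s)M_+(-s)=|M_+(s)|^2=M(s)$. The formula $M_+(s)=M(s)/M_+(-s)$ then continues $M_+$ to a holomorphic function without zeros in $\Ree s>-1$, whose modulus is comparable to $(1+|s|)^{1/2}$. By~\eqref{M},
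\[
M_+(0)=1,\qquad M_+'(0)=\frac1\pi\int_0^\infty\frac{\log M(ik)}{k^2}\dd k .
\]
Let
\[
F(s)=\sum_{n=0}^\infty\frac1{M_+(n\pi)\,(s-n\pi)} .
\]
By H\"older's inequality with exponents $3$ and $3/2$, $F$ is bounded outside the discs $|s-n\pi|<1/4$. By dominated convergence it tends to $0$ along the ray $\arg s=\pi/4$.

By~\eqref{WH}, the two expressions
\[
E(s)=\frac{\Phi(s)+\cot s}{M_+(s)}-F(s)\quad(\Ree s>-1),\qquad
E(s)=-\frac{T(s)M_+(-s)}{s^2}-F(s)\quad(\Ree s<0)
\]
agree where both are defined. The poles at $s=n\pi$, $n\ge0$, cancel, so $E$ is entire. It grows at most polynomially outside the above discs, and hence everywhere by the maximum principle. So $E$ is a polynomial. It tends to $0$ along the ray $\arg s=\pi/4$, and therefore $E\equiv0$. Evaluating the first expression at $s=0$ gives
\[
\lambda-M_+'(0)+\sum_{n=1}^\infty\frac1{n\pi M_+(n\pi)}=0,
\]
that is, $\lambda=-\gamma$. \qed

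\end{document}
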